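# A product rule for Rademacher complexity and a small-gain theorem for the generalization of gated SSM architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective State-Space Models (SSMs) and LSTMs multiply learned signals inside feedback loops. Existing bounds on the Rademacher complexity of a product lose a constant factor, which a recurrence compounds at every step. We prove that no factor is lost: for all classes with values in $[-1,1]$, the Rademacher complexity of the product is at most the sum of the two complexities. As a consequence, any interconnection of linear systems, Lipschitz activations and multiplicative gates that passes the small-gain test in the supremum norm is a Rademacher Contraction, and its constant is the closed-loop gain. This gives PAC bounds of order $N^{-1/2}$ for deep Mamba-type models and LSTMs which do not depend on the width, the state dimension or, for inputs of bounded energy, the sequence length. The constant is exactly optimal for selective scans, and the small-gain condition cannot be replaced by ordinary contractivity.

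## 1 Introduction

Recurrent models for long sequences rely on gating. In Mamba (Gu & Dao, 2023), as in the LSTM, the state is multiplied at each step by a factor computed from the data. Long memory requires this factor to be close to one.

For deep SSMs with time-invariant linear dynamics, Rácz et al. (2024) derived length independent generalization bounds from stability. They introduced *Rademacher Contractions* (RC), which are families of layers that increase Rademacher complexity by at most a factor $\mu$ and a small additive term. They left open how $\mu$ relates to Lipschitz constants, and whether the method extends to Mamba.

The difficulty lies in the multiplication. The usual estimate for a product of two classes loses a factor of two. Applied step by step, it grows exponentially with the length once the forget gate can exceed $1/2$. Stability analysis suffers no such loss, because Lipschitz constants obey the Leibniz rule. This leads to the question:

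<p align="center"><i>Does the calculation that certifies the stability of a gated model also certify its generalization?</i></p>

For the small-gain calculation in the supremum norm, we show that it does, with the same constant. Our contributions are the following.

**A product rule.** We prove that Rademacher complexity obeys the Leibniz rule with constant one (Theorem 5.2). This is the counterpart for multiplication of the contraction lemma of Ledoux & Talagrand (1991). The proof is algebraic: it counts the zeros of a determinant indexed by the Boolean cube.

**A small-gain theorem for generalization.** We obtain a PAC bound for every block diagram of linear maps, activations and gates whose gain matrix has spectral radius below one (Theorem 5.4). Feedback loops may pass through the gates.

**The meaning of $\mu$.** We show that $\mu$ is always at least the *sum of the coordinatewise Lipschitz constants*, with equality for long selective scans. This sum can be arbitrarily larger than the ordinary Lipschitz constant. For general multivariate nonlinearities even this sum is insufficient (Theorem 5.6).

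**Outline of the paper.** Section 2 reviews earlier work and Section 3 states the result informally. Section 4 defines the models, Section 5 contains the theorems, and Section 6 evaluates an example. Complete proofs are in the Appendix.

## 2 Related work

**Contraction inequalities.** Polarization gives $\mathcal R(A\odot B)\le2(\mathcal R(A)+\mathcal R(B))$ for $[-1,1]$-valued classes (DeSalvo et al., 2015). The constant one is classical for binary-valued classes, where the product is a Lipschitz function of the sum. That argument is unavailable for real values. The vector inequalities of Maurer (2016) and Foster & Rakhlin (2019) cover general multivariate maps, but also lose a factor at each application. To our knowledge the constant one is new for real-valued classes.

**PAC bounds for SSMs.** Rácz et al. (2024) allow gated linear units between the SSM layers, but not inside a recurrence. We use their definition of RC and their treatment of linear layers. Honarpisheh et al. (2025) bound one selective block with a general state matrix by covering numbers. Their bound is length independent under stability, but contains powers of the dimension and of the inverse stability margin. For diagonal state matrices, our bound holds at any depth, has no dimension factor, and stays bounded when all step sizes tend to zero together.

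**Stability and PAC bounds for gated RNNs.** Gain matrices are a standard tool for interconnected systems (Dashkovskiy et al., 2007). Miller & Hardt (2019) and Terzi et al. (2021) give stability conditions for LSTMs, and Humphries & Midgley (2026) give length independent perturbation bounds for selective scans. The generalization bounds of Chen et al. (2020) cover LSTMs under different norm constraints and grow with the width.

**PAC bounds for deep networks.** Neyshabur et al. (2015) observed that odd activations can be peeled without loss, which we use. Further size independent bounds appear in Golowich et al. (2018), Sellke (2023), Nakhleh & Nowak (2026) and Shamir (2026). These works concern activations of one variable.

## 3 Informal statement of the result

**Learning problem.** Let $S=\{(\mathbf u_i,y_i)\}_{i=1}^N$ be an i.i.d. sample from a distribution $\mathcal D$, where each $\mathbf u_i$ is a sequence of $T$ vectors in $\mathbb R^{n_{\rm in}}$. For a loss $\ell$ and a scalar-valued model $f$, write
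$$\mathcal L(f)=\mathbb E_{\mathcal D}\,\ell(f(\mathbf u),y),\qquad \mathcal L^S_{emp}(f)=\frac1N\sum_{i=1}^N\ell(f(\mathbf u_i),y_i).$$

**Model class of gated SSMs.** A model is a block diagram, possibly with loops, built from learned linear operators, fixed activations and gates $(\mathbf p,\mathbf q)\mapsto\varphi(\mathbf q)\odot\mathbf p$. Each block has a Lipschitz constant with respect to each of its inputs. These constants form a matrix $G$. If the spectral radius of $G$ is below one, then $(I-G)^{-1}$ yields a Lipschitz bound $\mu$ for the whole model, called the *closed-loop gain*.

**Theorem 3.1 (Informal theorem).** *Let $\mathcal F$ be a family of gated SSMs with closed-loop gain $\mu$. Suppose that the inputs have Euclidean norm at most $K_{\mathbf u}$, and that the loss is $L_\ell$-Lipschitz with values in $[0,K_\ell]$. With probability at least $1-\delta$,*
$$\forall f\in\mathcal F:\quad \mathcal L(f)-\mathcal L^S_{emp}(f)\le\frac{2L_\ell(\mu K_{\mathbf u}+c)+K_\ell\sqrt{\log(1/\delta)/2}}{\sqrt N}.$$

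The constant $c$ is computed from the same matrix. It vanishes if there are no learned biases and all activations outside the gates are odd. Depth enters only through $\mu$ and $c$.

## 4 Formal problem setup

**Notation.** A *signal* is a real array with a finite index set, usually time steps and channels. Signals carry the supremum norm $\|\cdot\|_\infty$, and $\|W\|$ denotes the induced norm of a linear operator. For a matrix this is the largest absolute row sum. For a stable linear SSM it is at most the $\ell_1$ system norm, for every $T$. Scalar functions act elementwise and $\odot$ is the elementwise product.

For nonempty bounded sets $A,B\subset\mathbb R^N$ and $\sigma$ uniform on $\Omega=\{-1,1\}^N$, put
$$\mathcal R(A)=\frac1N\,\mathbb E_\sigma\sup_{a\in A}\langle\sigma,a\rangle,\qquad A\odot B=\{a\odot b:a\in A,\ b\in B\}.$$

### 4.1 Gated SSMs

**Definition 4.1.** A *gated SSM* has an input $\mathbf s_0=\mathbf u$ and signals $\mathbf s_1,\dots,\mathbf s_J$, the last of which is the output. Each $\mathbf s_j$ with $j\ge1$ satisfies one equation of the following types:
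$$\begin{aligned}
&\text{linear block:}&\mathbf s_j&=\textstyle\sum_{p=0}^JW_{jp}\mathbf s_p+\mathbf b_j,\\
&\text{activation:}&\mathbf s_j&=\varphi_j(\mathbf s_q),\\
&\text{gate:}&\mathbf s_j&=\varphi_j(\mathbf s_q)\odot\mathbf s_p.
\end{aligned}$$
The indices $p,q\in\{0,\dots,J\}$ need not be smaller than $j$.

Linear blocks include encoders, decoders, linear SSMs, convolutions, pooling, residual sums and the copying of channels. They also include the delay $\mathbf x[t]\mapsto\mathbf x[t-1]$ with zero initial state, which has norm one. The following three layers, all started from zero, are therefore gated SSMs.

**Definition 4.2 (Selective scan).** The inputs are $\mathbf v$, with $\|\mathbf v\|_\infty\le r$, and $\mathbf g$, with entries in a compact interval $I$. The output is
$$\mathbf x[t]=(1-\varphi(\mathbf g[t]))\odot\mathbf x[t-1]+\varphi(\mathbf g[t])\odot\mathbf v[t].$$
Here $\varphi:I\to(0,1]$ has minimum $z_-$, maximum $z_+$ and least Lipschitz constant $L$.

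**Definition 4.3 (Mamba layer).** For an input $\mathbf v$ with $\|\mathbf v\|_\infty\le r$, let $\Delta[t]=\mathrm{softplus}(W_\Delta\mathbf v[t]+\mathbf b+b_0)$, where $b_0$ is a fixed scalar, and
$$x_{ln}[t]=e^{-a_{ln}\Delta_l[t]}x_{ln}[t-1]+\Delta_l[t]\,(W_B\mathbf v[t])_n\,v_l[t],\qquad y_l[t]=\sum_n(W_C\mathbf v[t])_n\,x_{ln}[t].$$
The learned parameters satisfy $0<a_-\le a_{ln}\le a_+$, $\|W_\Delta\|\le K_\Delta$, $\|\mathbf b\|_\infty\le K_{\mathbf b}$, $\|W_B\|\le K_B$ and $\sum_{n,l}|(W_C)_{nl}|\le K_C$. We write $\Delta_\pm=\mathrm{softplus}(b_0\pm(K_\Delta r+K_{\mathbf b}))$.

**Definition 4.4 (LSTM layer).** For $\bullet\in\{f,i,o,g\}$, let $\mathbf p_\bullet[t]=W_\bullet\mathbf u[t]+U_\bullet\mathbf h[t-1]+\mathbf b_\bullet$. With $\mathrm{sig}$ the logistic function,
$$\mathbf x[t]=\mathrm{sig}(\mathbf p_f[t])\odot\mathbf x[t-1]+\mathrm{sig}(\mathbf p_i[t])\odot\tanh\mathbf p_g[t],\qquad\mathbf h[t]=\mathrm{sig}(\mathbf p_o[t])\odot\tanh\mathbf x[t].$$
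The output is $\mathbf h$. The norms of $W_\bullet,U_\bullet,\mathbf b_\bullet$ are at most $K^W_\bullet,K^U_\bullet,K^{\mathbf b}_\bullet$. We assume $\mathrm{sig}(\mathbf p_f)\le\bar f<1$ and $\mathrm{sig}(\mathbf p_i)\le\bar\imath$, so that $\|\mathbf x\|_\infty\le\bar x:=\bar\imath/(1-\bar f)$.

### 4.2 Assumptions

**Assumption 4.5.** The family $\mathcal F$ satisfies the following on a set of admissible inputs.

1. **Architecture.** The block types, the wiring and the functions $\varphi_j$ are common to all models. The operators, biases and hidden dimensions may vary.
2. **Bounded linear blocks.** $\|W_{jp}\|\le K_{jp}$ and $\|\mathbf b_j\|_\infty\le B_j$.
3. **Bounded signals.** For every model and admissible input, the equations have a solution in which $\mathbf s_j$ takes values in a fixed interval $I_j\subseteq[-r_j,r_j]$, for $0\le j\le J$. This solution defines the output.
4. **Lipschitz nonlinearities.** On the interval $I_q$ of its argument, $\varphi_j$ is $L_j$-Lipschitz and $|\varphi_j|\le M_j$.
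5. **Small gain.** The matrix $G=(G_{jp})_{1\le j,p\le J}$ of Table 1 has spectral radius below one.

**Table 1.** Gains $G_{jp}$, $0\le p\le J$, and additive terms. Unlisted gains are zero. The two gains of a gate are added if $p=q$.

| Block $j$ | Gains | $\gamma_j$ |
|---|---|---|
| Linear | $G_{jp}=K_{jp}$ | $B_j$ |
| Gate | $G_{jp}=M_j,\quad G_{jq}=r_pL_j$ | $0$ |
| Activation | $G_{jq}=L_j$ | $M_j$ |
| Activation, odd and $L_j$-Lipschitz on $[-r_q,r_q]$ | $G_{jq}=L_j$ | $0$ |

With $G_0=(G_{j0})_{j\ge1}$, define
$$\mu=\big[(I-G)^{-1}G_0\big]_J,\qquad c=\big[(I-G)^{-1}\gamma\big]_J.\tag{1}$$

For one model and two inputs, the distances $d_j=\|\mathbf s_j-\mathbf s_j'\|_\infty$ satisfy $d\le Gd+G_0d_0$. Hence the solution in item 3 is unique, and the model is $\mu$-Lipschitz. This is the classical small-gain argument.

## 5 Main results

We show that Rademacher complexities satisfy the same linear inequalities as the distances $d_j$.

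**Definition 5.1 (Rácz et al., 2024).** A family $\Phi$ of maps on a set $X$ of signals is $(\mu,c)$-RC if, for every $N$ and every nonempty $Z\subseteq X^N$,
$$\mathbb E_\sigma\sup_{\phi\in\Phi}\sup_{(\mathbf u_i)\in Z}\Big\|\frac1N\sum_i\sigma_i\phi(\mathbf u_i)\Big\|_\infty\le\mu\,\mathbb E_\sigma\sup_{(\mathbf u_i)\in Z}\Big\|\frac1N\sum_i\sigma_i\mathbf u_i\Big\|_\infty+\frac c{\sqrt N}.\tag{2}$$

The key step is the following inequality.

**Theorem 5.2 (Product rule).** *For all nonempty $A\subseteq[-r_A,r_A]^N$ and $B\subseteq[-r_B,r_B]^N$,*
$$\mathcal R(A\odot B)\le r_B\,\mathcal R(A)+r_A\,\mathcal R(B).$$

*Sketch of the proof.* After discretization, multiplication is an average of piecewise linear gates $h(x,y)$. For each of them we build a $2^N\times2^N$ matrix of polynomials depending on a small parameter $\varepsilon$. Its determinant has a zero at $0$, whose order is bounded below in terms of $A$, and a zero at $\varepsilon$, whose order is bounded below in terms of $B$. As $\varepsilon\to0$, the determinant tends to a monomial whose degree records the correlation of $h$ with the signs. The two orders add up to at most this degree, which gives the inequality. See Appendix B.1. ∎

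Neither coefficient can be reduced, as one sees by taking one of the sets to be a single constant vector. Repeating each coordinate many times and applying the central limit theorem gives the same inequality for Gaussian widths.

Now fix a set $Z$ of $N$-tuples of admissible inputs. Let $A_j\subset\mathbb R^N$ consist of the vectors $(\mathbf s_j(\mathbf u_i)_e)_{i=1}^N$, over all models, all tuples in $Z$ and all entries $e$ of the signal. Put $R_j=\mathcal R(A_j\cup-A_j)$. Then $R_0$ and $R_J$ are the two expectations in (2).

**Lemma 5.3.** *Under items 1–4 of Assumption 4.5, for every $j\ge1$,*
$$R_j\le\sum_{p=0}^JG_{jp}R_p+\frac{\gamma_j}{\sqrt N}.$$

**Theorem 5.4 (Main).** *Under Assumption 4.5, $\mathcal F$ is $(\mu,c)$-RC with $\mu$ and $c$ given by (1).*

*Suppose in addition that the output is scalar, that the inputs are almost surely admissible, and that $\ell$ takes values in $[0,K_\ell]$ and is $L_\ell$-Lipschitz in the prediction. Then, with probability at least $1-\delta$,*
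$$\forall f\in\mathcal F:\quad\mathcal L(f)-\mathcal L^S_{emp}(f)\le\frac{2L_\ell(\mu K_{\mathbf u}+c)}{\sqrt N}+K_\ell\sqrt{\frac{\log(1/\delta)}{2N}}.\tag{3}$$
*Here $K_{\mathbf u}$ may be any almost sure bound on $\|\mathbf u\|_2$. It may also be taken to be $r_0\sqrt{2\log(2n_{\rm in}T)}$.*

*Sketch of the proof.* The product rule gives the gate case of Lemma 5.3. Since $(I-G)^{-1}$ has nonnegative entries, the resulting inequalities can be solved for $R_J$. See Appendix B.2. ∎

**Corollary 5.5.** *The following hold for every length, width and state dimension.*

*(a) The selective scan is $(\mu,0)$-RC with $\mu=(z_++2rL)/z_-$.*

*(b) Let $\kappa=\Delta_+/(1-e^{-a_-\Delta_-})$. The family of Mamba layers is $(\mu,c)$-RC with*
$$\mu=\kappa K_BK_Cr^2\big(3+r(1+a_+\kappa)K_\Delta\big),\qquad c=\kappa K_BK_Cr^3(1+a_+\kappa)(K_{\mathbf b}+1).$$

*(c) For $k=(k_f,k_i,k_o,k_g)$, let*
$$\Lambda(k)=\frac{\bar xk_f/4+k_i/4+\bar\imath k_g}{1-\bar f}+\frac{k_o}4.$$
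*If $\Lambda(K^U)<1$, the family of LSTM layers is $(\mu,c)$-RC with*
$$\mu=\frac{\Lambda(K^W)}{1-\Lambda(K^U)},\qquad c=\frac{\Lambda(K^{\mathbf b})}{1-\Lambda(K^U)}.$$

By the composition lemma of Rácz et al. (2024), a $(\mu_1,c_1)$-RC followed by a $(\mu_2,c_2)$-RC is $(\mu_1\mu_2,\mu_2c_1+c_2)$-RC. Thus (3) applies to deep stacks of these layers. The other parts of a Mamba block also fit Definition 4.1: the convolution, the SiLU gate, the residual connection, and RMS normalization with a positive floor. They create no additional loops.

The next two results address sharpness. For a scalar function $\phi$ on a product of intervals, let $L_j(\phi)$ be its least Lipschitz constant in the $j$th variable, uniformly in the others. Put $\Gamma(\phi)=\sum_jL_j(\phi)$.

**Theorem 5.6 (RC constants and Lipschitz constants).**

*(a) If $\{\phi\}$ is $(\mu,c)$-RC for some $c$, then $\mu\ge\Gamma(\phi)$.*

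*(b) The value of $\mu$ in Corollary 5.5(a) is the smallest one valid for all $T$, even if $c$ may depend on $T$.*

*(c) For every $k$ divisible by $12$ there is a function $\phi$ on $[-1,1]^k$ with $\Gamma(\phi)\le8$ that is not $(\mu,c)$-RC for any $\mu<\sqrt{k/12}$ and any $c$.*

**Theorem 5.7 (Contractivity is not enough).** *Fix $0<K<1$. Consider the systems of all dimensions and lengths*
$$\mathbf x[t]=z[t]\,U_1\mathbf x[t-1]+(1-z[t])\,U_0\mathbf x[t-1]+\mathbf v[t],\qquad\mathbf x[0]=0,$$
*with $\|U_0\|,\|U_1\|\le K$, $z[t]\in[0,1]$ and $\|\mathbf v\|_\infty\le1$. Each of them contracts its state by the factor $K$.*

*(a) The maps $(z,\mathbf v)\mapsto\mathbf x$ are RC with constants independent of dimension and length if and only if the small-gain condition $2K<1$ holds.*

*(b) Let $\mathbf v$ be a learned constant bias and let the output be one coordinate of $\mathbf x[T]$. For every $N=2^D$ there are $N$ inputs $z$ with $\|z\|_2\le\sqrt{\log_2N}$ on which the Rademacher complexity is at least $N^{-\log_2(1/K)}$. For $K>1/\sqrt2$ this is polynomially larger than $N^{-1/2}$.*

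**Discussion and interpretation of Theorem 5.4.** A small-gain certificate of robustness is also a certificate of generalization. This relies on a special property of multiplication. By Theorem 5.6(c), the statement becomes false if arbitrary multivariate blocks are admitted with their coordinatewise Lipschitz constants as gains.

Long memory does not by itself increase the bound. The logarithm of softplus is $1$-Lipschitz, so in Corollary 5.5(b)
$$\kappa\le\Delta_++\frac{\Delta_+}{a_-\Delta_-}\le\Delta_++\frac{e^{2(K_\Delta r+K_{\mathbf b})}}{a_-}.$$
As $b_0\to-\infty$, the stability margin vanishes while $\mu$ and $c$ stay bounded.

The range of the gates does matter. Consider the selective scan with $\varphi=\mathrm{sig}$ on $[-B,0]$. Since $|\varphi'|\le\varphi$, differentiating the recursion shows that the scan is $(1+2r)$-Lipschitz for every $B$. Nevertheless, its optimal length independent RC constant is at least $(1+e^B)/2$.

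## 6 Numerical example

We evaluate the constants in closed form. Take a selective scan with $r=1$, gate values in $[0.001,0.002]$ and $L=0.002$. Its memory lasts several hundred steps. Lemma 5.3 gives
$$R_{\mathbf x}\le0.999\,R_{\mathbf x}+0.006\,R_0,$$
so $\mu=6$ and $c=0$ at every length. By Theorem 5.6(b), the number $6$ cannot be lowered. Dividing $\varphi$ by $1000$ makes the memory a thousand times longer and leaves $\mu=6$.

With the polarization bound in place of Theorem 5.2, the coefficient $0.999$ becomes $1.998$. The same calculation then gives a bound of order $1.998^T$.

## 7 Conclusions

Rademacher complexity obeys the Leibniz rule without loss. As a result, the small-gain analysis of a gated architecture transfers directly to its generalization error. The resulting RC constant is exact for selective scans, and the small-gain threshold is exact for the switched systems of Theorem 5.7.

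The bounds require bounded signals and induced supremum norms, and they may be conservative for a particular trained model. Theorem 5.6 concerns RC constants, which are worst-case over input classes, and is not a lower bound for every data distribution. We do not know whether the optimal RC constant equals $\Gamma(\phi)$ for every function of two variables.

## Appendix A. Rademacher complexity

We use the following standard facts (Mohri et al., 2018), with the usual measurability conventions.

**(F1)** $\mathcal R$ is monotone, positively homogeneous, additive under Minkowski sums, and unchanged by taking convex hulls. Also $\mathcal R(\{\pm\mathbf 1\})\le1/\sqrt N$.

**(F2) Contraction lemma.** If $\varphi$ is $L$-Lipschitz on an interval containing all entries of $A$, then $\mathcal R(\varphi(A))\le L\,\mathcal R(A)$.

**(F3) Massart's lemma.** A set of $m$ vectors in $[-r,r]^N$ has $\mathcal R\le r\sqrt{2\log m/N}$.

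**(F4)** For a loss with values in $[0,K_\ell]$, with probability at least $1-\delta$,
$$\sup_f\big(\mathcal L(f)-\mathcal L^S_{emp}(f)\big)\le2\,\mathbb E_S\,\mathcal R\big(\{(\ell(f(\mathbf u_i),y_i))_i:f\in\mathcal F\}\big)+K_\ell\sqrt{\frac{\log(1/\delta)}{2N}}.$$

## Appendix B. Proofs

### B.1 The product rule

The argument is self-contained, but two ingredients have antecedents in algebra. Lemma B.2 computes relations among three binary forms, as in the theory of syzygy gaps (Monsky, 2006), using the Vandermonde argument behind the BCH bound. The collision of two points in Lemma B.3 is modelled on fusion in the Beilinson–Drinfeld Grassmannian (see Zhu, 2016).

Fix an integer $n\ge1$. For $x,y\in\{0,\dots,n\}$ and $0\le m\le n$, define
$$h_m(x,y)=\operatorname{median}\big(|x-y|,\ m,\ \min(x+y,\,2n-x-y)\big).$$
The first argument of the median never exceeds the third.

**Lemma B.1.**
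$$\Big|\frac1n\sum_{m=0}^{n-1}h_m(x,y)-\Big(x+y-\frac{2xy}n\Big)\Big|\le1.$$

*Proof.* Let $p=|x-y|$ and $q=n-|n-x-y|$ be the first and third arguments. Then
$$\int_0^nh_m\,dm=p^2+\frac{q^2-p^2}2+q(n-q)=\frac{p^2+n^2-(n-q)^2}2=n(x+y)-2xy.$$
The integrand is $1$-Lipschitz in $m$, so the sum and the integral differ by at most $n$. ∎

Now fix an integer $0\le m\le n-1$. Let $\zeta$ be a primitive $n$th root of unity, and put
$$\Theta(X,Y)=\prod_{j=1}^m(X-\zeta^jY).$$
Then $\Theta(1,1)\ne0$, and $(X-Y)\Theta$ divides $X^n-Y^n$. For given $x,y$, set
$$\begin{aligned}
\alpha&=\Big\lceil\tfrac{x+y+h_m(x,y)}2\Big\rceil=\min\Big\{x+y,\ n,\ \max\big(x,\,y,\,\lceil\tfrac{x+y+m}2\rceil\big)\Big\},\\
\beta&=\Big\lceil\tfrac{x+y-h_m(x,y)}2\Big\rceil=\min\Big\{x,\ y,\ \max\big(0,\,x+y-n,\,\lceil\tfrac{x+y-m}2\rceil\big)\Big\}.
\end{aligned}$$
A *form* is a homogeneous polynomial in $\mathbb C[X,Y]$, possibly zero. In the next proof, intervals consist of integers and may be empty.

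**Lemma B.2.**

*(i) There are forms $P,P'$ of degree $\alpha$ with $X^x\mid P$, $\ Y^y\mid P'$, $\ (X-Y)\Theta\mid P-P'$ and $P(1,1)=1$.*

*(ii) There are forms $S,S'$ of degree $m+\beta$ and $Q$ of degree $\beta$ with $X^x\mid S$, $\ Y^y\mid S'$, $\ S-S'=\Theta Q$ and $Q(1,1)=1$.*

*Proof.* (i) If $\alpha=x+y$, take $P=P'=X^xY^y$. If $\alpha=n$, take $P=X^n$ and $P'=Y^n$. Otherwise
$$\max(x,y)\le\alpha<\min(x+y,n),\qquad2\alpha\ge x+y+m.$$
The intervals $[x,\alpha]$ and $[0,\alpha-y]$ are then nonempty, disjoint and contained in $[0,n-1]$. Together they have $2\alpha-x-y+2\ge m+2$ elements. Choose nonempty subintervals $E\subseteq[x,\alpha]$ and $E'\subseteq[0,\alpha-y]$ with $|E|+|E'|=m+2$.

By counting equations, there are polynomials $p(w),p'(w)$ with exponents in $E,E'$ respectively, not both zero, such that $p-p'$ vanishes at $1,\zeta,\dots,\zeta^m$.

Suppose $p(1)=0$. Then also $p'(1)=0$. Dividing each polynomial by $w-1$ removes the top element of its interval of exponents. Hence $(p-p')/(w-1)$ is nonzero, has degree below $n$, has at most $m$ terms, and vanishes at $\zeta,\dots,\zeta^m$. This is impossible, because the matrix $(\zeta^{je})$ with $1\le j\le m$ and $m$ distinct exponents $e\in[0,n-1]$ is invertible.

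We may therefore normalize $p(1)=1$. The forms $P=Y^\alpha p(X/Y)$ and $P'=Y^\alpha p'(X/Y)$ have the required properties.

(ii) If $\beta=x$, take $Q=X^x$, $S=\Theta Q$ and $S'=0$. If $\beta=y$, take $Q=Y^y$, $S=0$ and $S'=-\Theta Q$. Otherwise
$$\beta\ge\max(0,x+y-n),\qquad2\beta\ge x+y-m.$$
Put $d=m+\beta$ and $E=[0,d-y]\cup[x,d]$. This set omits at most $(x+y-d-1)_+$ elements of $[0,d]$. Therefore
$$|E\cap[0,n-1]|\ge\min(d+1,n)-(x+y-d-1)_+\ge m+1.$$
The last inequality follows from $\min(d+1,n)\ge m+1$, together with $2d+2-x-y\ge m+2$ and $n+d+1-x-y\ge m+1$.

By invertibility of the Vandermonde matrix on $m+1$ of these exponents, some polynomial $F$ with exponents in $E$ satisfies $F(1)=\Theta(1,1)$ and $F(\zeta^j)=0$ for $1\le j\le m$. Write $F=s-s'$, where $s$ has exponents in $[x,d]$ and $s'$ has exponents in $[0,d-y]$. Take $S=Y^ds(X/Y)$, $S'=Y^ds'(X/Y)$ and $Q=(S-S')/\Theta$. ∎

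**Lemma B.3 (Rearrangement).** *For arbitrary maps $x,y:\Omega\to\{0,\dots,n\}^N$, there are permutations $\pi,\pi'$ of $\Omega$ such that*
$$\mathbb E_\sigma\langle\sigma,h_m(x(\sigma),y(\sigma))\rangle\ge\mathbb E_\sigma\langle\pi(\sigma),x(\sigma)\rangle+\mathbb E_\sigma\langle\pi'(\sigma),y(\sigma)\rangle-N.$$

*Proof.* Let $\varepsilon>0$ and substitute $X=\xi$, $Y=\xi-\varepsilon$. For scalars $x,y$, Lemma B.2 provides two vectors of polynomials in $\xi$:
$$v_+(x,y)=\begin{pmatrix}P\\(P-P')/(\sqrt\varepsilon\,\Theta)\end{pmatrix},\qquad v_-(x,y)=\begin{pmatrix}\sqrt\varepsilon\,S\\Q\end{pmatrix}.$$
Index their coordinates by $+$ and $-$, in this order, and put
$$U=\begin{pmatrix}1&-\sqrt\varepsilon\,\Theta\\0&1\end{pmatrix}.$$
These vectors have three properties.

1. The $+$ coordinate of each vector is divisible by $\xi^x$.
2. The $+$ coordinates of $Uv_+$ and $Uv_-$ are $P'$ and $\sqrt\varepsilon S'$. Both are divisible by $(\xi-\varepsilon)^y$.
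3. As $\varepsilon\to0$, coefficientwise, $v_+\to(\xi^\alpha,0)^\top$ and $v_-\to(0,\xi^\beta)^\top$. Indeed, the forms do not depend on $\varepsilon$, and $(P-P')/\Theta$ is a fixed form multiplied by $X-Y=\varepsilon$.

Let $M_\varepsilon(\xi)$ be the matrix with rows and columns indexed by $\Omega$ whose column $\sigma$ is the Kronecker product
$$\bigotimes_{i=1}^Nv_{\sigma_i}\big(x_i(\sigma),y_i(\sigma)\big).$$

*Zero at $0$.* By property 1, the entry $(\tau,\sigma)$ is divisible by $\xi$ to the power $\sum_{i:\tau_i=1}x_i(\sigma)$. Expanding over permutations shows that $\xi^{d_x}$ divides $\det M_\varepsilon$, where
$$d_x=\min_\pi\sum_{\sigma\in\Omega}\sum_i\frac{1+\pi(\sigma)_i}2\,x_i(\sigma).$$

*Zero at $\varepsilon$.* The matrix $U$ does not depend on $x$ or $y$, and $\det U^{\otimes N}=1$. Apply the same argument to $U^{\otimes N}M_\varepsilon$, using property 2. It shows that $(\xi-\varepsilon)^{d_y}$ divides $\det M_\varepsilon$, where
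$$d_y=\min_{\pi'}\sum_{\sigma\in\Omega}\sum_i\frac{1+\pi'(\sigma)_i}2\,y_i(\sigma).$$

*The limit.* By property 3, $M_\varepsilon$ tends to a diagonal matrix of monomials. Hence $\det M_\varepsilon\to\xi^d$, where the definitions of $\alpha$ and $\beta$ give
$$d\le\sum_{\sigma\in\Omega}\sum_i\frac{x_i(\sigma)+y_i(\sigma)+\sigma_ih_m(x_i(\sigma),y_i(\sigma))+1}2.$$

For every $\varepsilon>0$, the monic polynomial $\xi^{d_x}(\xi-\varepsilon)^{d_y}$ divides $\det M_\varepsilon$. All degrees are bounded independently of $\varepsilon$, and the remainder on division by a monic polynomial depends continuously on the coefficients. Thus $\xi^{d_x+d_y}$ divides $\xi^d$, that is, $d_x+d_y\le d$.

Choose $\pi,\pi'$ attaining the two minima, cancel the terms $x_i(\sigma)+y_i(\sigma)$, and divide by $2^{N-1}$. ∎

*Proof of Theorem 5.2.* By scaling, assume $r_A=r_B=1$. Choose arbitrary maps $a:\Omega\to A$ and $b:\Omega\to B$. Round them entrywise to
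$$\tilde a=1-2x/n,\qquad\tilde b=1-2y/n,$$
where $x,y:\Omega\to\{0,\dots,n\}^N$ and each rounding error is at most $1/n$.

For any permutation $\pi$, the vector $\pi(\sigma)$ is uniform on $\Omega$. Consequently
$$\mathbb E\langle\pi(\sigma),x(\sigma)\rangle=-\frac n2\,\mathbb E\langle\pi(\sigma),\tilde a(\sigma)\rangle\ge-\frac{nN}2\mathcal R(A)-\frac N2,$$
and likewise for $y$ and $B$. Lemma B.3 gives, for every $m\in\{0,\dots,n-1\}$,
$$\mathbb E\langle\sigma,h_m(x,y)\rangle\ge-\frac{nN}2\big(\mathcal R(A)+\mathcal R(B)\big)-2N.$$
Entrywise, $x+y-2xy/n=\frac n2(1-\tilde a\tilde b)$. So Lemma B.1 gives
$$\frac1n\sum_{m=0}^{n-1}\mathbb E\langle\sigma,h_m(x,y)\rangle\le-\frac n2\,\mathbb E\langle\sigma,\tilde a\odot\tilde b\rangle+N.$$
Combining the last two displays with $\|a\odot b-\tilde a\odot\tilde b\|_\infty\le2/n$, we obtain
$$\frac1N\,\mathbb E\langle\sigma,a(\sigma)\odot b(\sigma)\rangle\le\mathcal R(A)+\mathcal R(B)+\frac8n.$$
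Let $n\to\infty$ and take the supremum over the maps $a$ and $b$. ∎

### B.2 The upper bounds

*Proof of Lemma 5.3.* Write $\bar A_j=A_j\cup-A_j$.

**Linear block.** Every row of $W_{jp}$ has $\ell_1$ norm at most $K_{jp}$, and the same row acts on all $N$ samples. Thus
$$\bar A_j\subseteq\sum_pK_{jp}\operatorname{conv}(\bar A_p)+B_j\operatorname{conv}\{\pm\mathbf 1\},$$
and (F1) gives the claim.

**Gate.** A sign can be absorbed by the second factor, so $\bar A_j\subseteq\varphi_j(A_q)\odot\bar A_p$. By Theorem 5.2 and (F2),
$$R_j\le M_jR_p+r_p\,\mathcal R(\varphi_j(A_q))\le M_jR_p+r_pL_jR_q.$$

**Activation.** We have $\bar A_j\subseteq\varphi_j(A_q)\odot\{\pm\mathbf 1\}$, so the same argument gives $R_j\le L_jR_q+M_j/\sqrt N$. In the odd case $\bar A_j=\varphi_j(\bar A_q)$, and (F2) applies directly. ∎

*Proof of Theorem 5.4.* The vector $R=(R_j)_{j\ge1}$ is finite because the signals are bounded. Lemma 5.3 states that $R\le GR+w$, where $w=G_0R_0+\gamma/\sqrt N$. Since $G$ is nonnegative, iteration gives
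$$R\le\sum_{l<k}G^lw+G^kR.$$
As $k\to\infty$, the right side tends to $(I-G)^{-1}w$. The last coordinate is inequality (2).

Now let $Z$ consist of the observed tuple of inputs alone. If $\|\mathbf u_i\|_2\le K_{\mathbf u}$, then
$$R_0\le\frac1N\Big(\mathbb E\Big\|\sum_i\sigma_i\mathbf u_i\Big\|_2^2\Big)^{1/2}\le\frac{K_{\mathbf u}}{\sqrt N}.$$
For the other choice of $K_{\mathbf u}$, the same bound follows from (F3), since $\bar A_0$ has at most $2n_{\rm in}T$ elements. Fact (F2) also holds with a different Lipschitz function in each coordinate. Applying it to the loss and using (F4) proves (3). ∎

*Proof of Corollary 5.5.* In each case we apply Lemma 5.3 to every block and eliminate the intermediate signals.

(a) By convexity, $\|\mathbf x\|_\infty\le r$. The two gates give
$$R_{\mathbf x}\le(1-z_-)R_{\mathbf x}+rLR_0+z_+R_0+rLR_0.$$
Solving for $R_{\mathbf x}$ gives the claim.

(b) Since $0\le\mathrm{softplus}'\le\mathrm{softplus}$, this activation is bounded by $\Delta_+$ and is $\Delta_+$-Lipschitz on the relevant interval. Therefore
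$$R_\Delta\le\Delta_+H,\qquad H=K_\Delta R_0+(K_{\mathbf b}+1)/\sqrt N.$$
The signal $(W_B\mathbf v)_nv_l$ is bounded by $K_Br^2$ and has complexity at most $2K_BrR_0$. The state is bounded by $r_x=\kappa K_Br^2$. The signal $a_{ln}\Delta_l$ is a linear image of $\Delta$ with gain $a_+$, and its entries are at least $a_-\Delta_-$. Hence
$$R_{\mathbf x}\le e^{-a_-\Delta_-}R_{\mathbf x}+r_xa_+\Delta_+H+2\Delta_+K_BrR_0+K_Br^2\Delta_+H,$$
which gives
$$R_{\mathbf x}\le\kappa K_Br\big(2R_0+r(1+a_+\kappa)H\big).$$

Write $W_C=\operatorname{diag}(w)\widetilde W_C$ with $\|w\|_1\le K_C$ and $\|\widetilde W_C\|\le1$. The output is a linear image, with gain $K_C$, of the products $(\widetilde W_C\mathbf v)_nx_{ln}$. Thus $R_{\mathbf y}\le K_C(rR_{\mathbf x}+r_xR_0)$, which is the stated bound.

(c) The function $\tanh$ is odd and $1$-Lipschitz, and $\mathrm{sig}$ is $1/4$-Lipschitz. Writing $R_\bullet$ for the complexity of $\mathbf p_\bullet$, we get
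$$R_{\mathbf x}\le\bar fR_{\mathbf x}+\tfrac14\bar xR_f+\bar\imath R_g+\tfrac14R_i,\qquad R_{\mathbf h}\le R_{\mathbf x}+\tfrac14R_o,$$
$$R_\bullet\le K^W_\bullet R_0+K^U_\bullet R_{\mathbf h}+K^{\mathbf b}_\bullet/\sqrt N.$$
It follows that $R_{\mathbf h}\le\Lambda(K^W)R_0+\Lambda(K^U)R_{\mathbf h}+\Lambda(K^{\mathbf b})/\sqrt N$. ∎

### B.3 The lower bounds

Part (a) below is related to the example for the maximum function in Foster & Rakhlin (2019), and to the Lipschitz $1$-summing norms of Farmer & Johnson (2009).

*Proof of Theorem 5.6.* (a) For each variable $j$ with a nondegenerate range, choose points $p_j,p_j'$ that differ only in that variable, by $\delta_j>0$. Given $M>0$, assign $N_j=\lceil M/\delta_j\rceil$ samples to group $j$, and put $N=\sum_jN_j$. Let $Z$ consist of all tuples in which each sample of group $j$ equals $p_j$ or $p_j'$.

Choosing each sample according to its sign shows that $N$ times the left side of (2) is at least
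$$\frac12\sum_jN_j\,|\phi(p_j)-\phi(p_j')|.$$
On the right side, write each sample as the midpoint of its pair plus a displacement. The midpoints contribute $O(\sqrt M)$ to $\mathbb E\sup_Z\|\sum_i\sigma_i\mathbf u_i\|_\infty$. Displacements from different groups lie in different coordinates, so they contribute at most $\max_jN_j\delta_j/2=M/2+O(1)$. Also $c\sqrt N=O(\sqrt M)$.

Dividing by $M/2$ and letting $M\to\infty$ gives
$$\sum_j\frac{|\phi(p_j)-\phi(p_j')|}{\delta_j}\le\mu.$$
Take the supremum over the pairs.

(b) Take one channel, and regard $x[T]$ as a function of all $v[s]$ and $g[s]$. Its Lipschitz constant in $v[s]$ is $z_+(1-z_-)^{T-s}$.

For the variable $g[s]$, set $v[s]=r$. At earlier times use the value $-r$ and the gate $z_+$, and at later times use the gate $z_-$. Then $x[s-1]=-r(1-(1-z_+)^{s-1})$, so the Lipschitz constant in $g[s]$ is at least
$$rL\big(2-(1-z_+)^{s-1}\big)(1-z_-)^{T-s}.$$
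Summing over $s$,
$$\Gamma(x[T])\ge(z_++2rL)\frac{1-(1-z_-)^T}{z_-}-rLT(1-z_-)^{T-1}.$$
Apply (a) and let $T\to\infty$.

(c) Let $k=12n$. By the Gilbert–Varshamov bound, there is a map $C:\{\pm1\}^n\to\{\pm1\}^{6n}$ whose values at distinct arguments differ in at least a quarter of their coordinates. Let $e_1,\dots,e_n$ be distinct codewords, and define
$$\phi(C(s),e_i)=s_i.$$
Distinct points $(C(s),e_i)$ are at $\ell_1$ distance at least $3n$. By McShane's theorem, $\phi$ extends to $[-1,1]^k$ with $\ell_1$-Lipschitz constant $2/(3n)$. Hence $\Gamma(\phi)\le8$.

Take $N=Mn$ samples in $M$ blocks. Let $Z$ consist of the tuples whose $b$th block is $(C(s^b),e_i)_{i=1}^n$, with $s^1,\dots,s^M$ arbitrary. Every sign pattern is realized by $\phi$, so the left side of (2) equals $1$.

The first $6n$ input coordinates are constant within each block, and contribute at most $1/\sqrt n$ to the expectation on the right side. The remaining coordinates do not depend on the tuple, and contribute at most $\sqrt{6n/N}$. Letting $M\to\infty$ gives $\mu\ge\sqrt n$. ∎

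*Proof of Theorem 5.7.* The state is bounded by $r=1/(1-K)$. Lemma 5.3 gives
$$R_{\mathbf x}\le2KR_{\mathbf x}+(1+2Kr)R_0,$$
which proves the RC property when $2K<1$.

For the lower bounds, let $T=D+1$ and index the state by the binary words $w$ of length at most $D$. For $\epsilon\in\{0,1\}$, set $(U_\epsilon\mathbf x)_w=Kx_{w\epsilon}$ if $|w|<D$, and $(U_\epsilon\mathbf x)_w=0$ otherwise. For binary $z$,
$$x_\varnothing[T]=\sum_{l=0}^DK^l\,v_{w_l}[T-l],\qquad w_l=z[T]\,z[T-1]\cdots z[T-l+1].$$
Every word of length $l$ occurs as $w_l$ for some $z$. Therefore $\Gamma(x_\varnothing[T])\ge\sum_{l=0}^D(2K)^l$, which is unbounded in $D$ when $2K\ge1$. Theorem 5.6(a) now proves (a).

For (b), choose the bias $v_w\in\{\pm1\}$ freely for $|w|=D$, and set $v_w=0$ otherwise. On the $N=2^D$ binary inputs with $z[1]=0$, the outputs $K^Dv_{w_D}$ realize all of $\{\pm K^D\}^N$. The Rademacher complexity is thus at least $K^D=N^{-\log_2(1/K)}$. ∎
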